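\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}

\newcommand\E{\ensuremath{\mathbb{E}}}
\newcommand\la{\lambda}
\newcommand\La{\Lambda}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\numberwithin{equation}{section}

\title[The Fluid Limit for Liquidation in Limit Order Books]{A Short Proof of the Fluid Limit for Liquidation in Power-Law Limit Order Books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the model of Bayraktar and Ludkovski, in which a risk-neutral investor sells lots of size $\Delta$ through limit orders. Their main theorem states that, for a power-law order book with exponent $\alpha>1$, the value $V^\Delta$ converges to the fluid value $v$ uniformly on compacts. We prove it by showing that
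\[
v(x+\Delta,T)-v(\Delta,T)\le V^\Delta(x,T)\le v(x,T).
\]
Both bounds come from Dynkin's formula and one chain of concavity inequalities. The resulting error is uniform in the inventory $x$ and has the sharp order $\Delta^{1-1/\alpha}$. Monotone convergence and convergence of the optimal spreads follow. The same proof applies to exponential books on a finite horizon without discounting, and, on a discounted infinite horizon, to upper semicontinuous depth functions with $s\La(s)\to0$ as $s\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}
An investor who unwinds a position through limit orders trades price against speed: a higher quote earns more but waits longer for a buyer. Bayraktar and Ludkovski \cite{BL} model this by letting the spread $s$ over the bid determine the intensity $\La(s)$ of fills. Their main result, \cite[Theorem 3.1]{BL}, concerns the power law $\La(s)=\la s^{-\alpha}$, $\alpha>1$. As the lots become small and the fills frequent, the value of the problem converges, uniformly on compacts, to that of a deterministic (fluid) problem. The purpose of this paper is to give a short and self-contained proof.

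The proof in \cite{BL} rests on the convergence method of Barles and Souganidis \cite{BS} for viscosity solutions. Gu\'eant and Lehalle \cite{GL} also use viscosity solutions to treat a risk-averse investor, for intensities that are finite at zero spread. The same control problem appears in revenue management. There, Gallego and van Ryzin \cite{GvR} showed that the fluid value is an upper bound and that fixed prices are asymptotically optimal. McAfee and te Velde \cite{MtV} solved the power-law case in closed form and found its large-inventory approximation. The fluid feedback control, applied to the random inventory, is known there as the re-solving heuristic; see \cite{MM,Jasin,WW}. Inserting a relaxed value function into the Bellman equation of a stochastic problem is also an established technique; see e.g.\ \cite{Chen,VBG}.

Our contribution is a choice of test function. Let $v$ be the fluid value and $\Delta$ the lot size. Concavity makes $v$ a supersolution of the discrete problem. We observe that it also makes the \emph{shifted} function $v(x+\Delta,T)-v(\Delta,T)$ a subsolution, with no remainder term. The two functions differ by at most $v(\Delta,T)$, the fluid value of a single lot, and the theorem follows. We need neither solve the discrete problem nor estimate the fluctuations of the inventory. We have not seen this lower bound in the literature.

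We now describe the model. Fix $\Delta>0$, an inventory $x=n\Delta$ with $n\in\{0,1,2,\dots\}$, a discount rate $r\ge0$ and a horizon $T\in[0,\infty]$, with $r>0$ if $T=\infty$. A strategy is a predictable spread process $s_t\ge0$. The number of fills $N_t$ has intensity $\La(s_t)/\Delta$, the inventory is $X_t=x-\Delta\cdot N_t$, and trading stops at $\theta:=T\wedge\inf\{t:X_t=0\}$. By the definition of intensity \cite[Ch.~II]{Bremaud},
\begin{equation}\label{eq:intensity}
\Delta\cdot\E\int_0^\theta Z_t\,dN_t=\E\int_0^\theta Z_t\,\La(s_t)\,dt
\end{equation}
for every nonnegative predictable $Z$. Taking $Z=1$ gives $\E\int_0^\theta\La(s_t)\,dt\le x$. Hence \eqref{eq:intensity} also holds for bounded predictable $Z$, and spreads with $\La(s)=\infty$ are used only on a null set of times and can be ignored. The expected revenue over the bid and the value function are, as in \cite[(3.1)]{BL},
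\begin{equation}\label{eq:value}
J^\Delta(x,T;s):=\E\int_0^\theta e^{-rt}s_t\La(s_t)\,dt,\qquad V^\Delta(x,T):=\sup_s J^\Delta(x,T;s).
\end{equation}
A feedback rule $s_t=\sigma(X_{t-},T-t)$ is a strategy whenever each rate $\La(\sigma(k\Delta,\cdot))$, $k\ge1$, is finite and continuous on $(0,T]$. Indeed, it defines a death process on $[0,T)$ with at most $n$ jumps, and \eqref{eq:intensity} extends up to $T$ by monotone convergence.

For a function $f$ of inventory and time to maturity, write
\[
Lf:=f_T+rf,\qquad Df(x,T):=\frac{f(x,T)-f(x-\Delta,T)}{\Delta}.
\]
On the infinite horizon all functions depend on $x$ alone, $Lf=rf$, and conditions at $T=0$ are dropped. Our only probabilistic tool is Dynkin's formula, in the following form.

\begin{lemma}\label{lem:dynkin}
Let $f$ be absolutely continuous in time on $[0,T]$, with $f(0,\cdot)=f(\cdot,0)=0$. For every strategy,
\begin{equation}\label{eq:dynkin}
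f(x,T)=\E\int_0^\theta e^{-rt}\bigl[Lf+\La(s_t)Df\bigr](X_t,T-t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The process $e^{-rt}f(X_t,T-t)$ starts at $f(x,T)$ and vanishes at $\theta$ (in the limit, if $\theta=\infty$). Adding up its decrease between fills and at fills gives
\[
f(x,T)=\int_0^\theta e^{-rt}Lf(X_t,T-t)\,dt+\Delta\int_0^\theta e^{-rt}Df(X_{t-},T-t)\,dN_t .
\]
Since $X$ takes finitely many values, the first integral and the second integrand are bounded. Take expectations and use \eqref{eq:intensity}.
\end{proof}

Section \ref{sec:power} records the fluid solution for power-law books. Section \ref{sec:limit} proves the main result, Theorem \ref{thm:main}, and then recovers the two complements to it given in \cite{BL}. Sections \ref{sec:exp} and \ref{sec:general} apply the same proof to exponential books and to general depth functions.

\section{Power-Law Order Books}\label{sec:power}
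In this section and the next, $\La(s)=\la s^{-\alpha}$ with $\la>0$ and $\alpha>1$, and $p:=1-1/\alpha\in(0,1)$. The fluid equation is
\begin{equation}\label{eq:fluid}
Lv=\sup_{s>0}\La(s)(s-v_x),\qquad v(0,T)=v(x,0)=0 .
\end{equation}
The fluid value and fluid spread of \cite[Section 3]{BL} are
\begin{equation}\label{eq:v}
v(x,T)=K(T)\,x^p,\qquad s^{(0)}(x,T)=K(T)\,x^{-1/\alpha},
\end{equation}
where $K(T):=\bigl(\la\int_0^Te^{-\alpha rt}\,dt\bigr)^{1/\alpha}$. The function $K$ is increasing, continuous, and $C^1$ for $T>0$, so it is absolutely continuous on bounded intervals.

Let us verify \eqref{eq:fluid}. From $(K^\alpha)'+\alpha rK^\alpha=\la$ we get
\begin{equation}\label{eq:Lv}
Lv(x,T)=\frac{\la}{\alpha}K(T)^{1-\alpha}x^p .
\end{equation}
For $q>0$, the function $s\mapsto\La(s)(s-q)$ has its unique maximum at $s=q/p$, where it equals $\frac{\la}{\alpha}(q/p)^{1-\alpha}$. For $q=v_x$ the maximizer is $s^{(0)}$ and the maximum is \eqref{eq:Lv}. This proves \eqref{eq:fluid}, which we use in the following form: for $x,T>0$,
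\begin{equation}\label{eq:hjb}
s\La(s)\le Lv+\La(s)v_x\quad\text{for all $s$, with equality at $s=s^{(0)}$.}
\end{equation}

\section{The Continuous Selling Limit}\label{sec:limit}
We also write $s^{(0)}$ for the strategy $s_t=s^{(0)}(X_{t-},T-t)$, which quotes the fluid spread for the current inventory.

\begin{thm}\label{thm:main}
Let $\La(s)=\la s^{-\alpha}$ with $\alpha>1$. For all $\Delta>0$, $x\in\{0,\Delta,2\Delta,\dots\}$ and $T\in[0,\infty]$ (with $r>0$ if $T=\infty$),
\begin{equation}\label{eq:main}
v(x+\Delta,T)-v(\Delta,T)\le J^\Delta(x,T;s^{(0)})\le V^\Delta(x,T)\le v(x,T).
\end{equation}
Consequently,
\begin{equation}\label{eq:error}
0\le v(x,T)-V^\Delta(x,T)\le v(\Delta,T),
\end{equation}
where $v(\Delta,T)=K(T)\Delta^{1-1/\alpha}$. In particular, $V^\Delta\to v$ uniformly on compact sets as $\Delta\to0$. If $r>0$, the convergence is uniform in all $x$ and $T$.
\end{thm}

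\begin{proof}
Let $w(x,T):=v(x+\Delta,T)-v(\Delta,T)$. Like $v$, it vanishes at $x=0$ and at $T=0$. The quotients $Dw$ and $Dv$ are the forward and backward difference quotients of the concave function $v(\cdot,T)$, so $Dw\le v_x\le Dv$. Moreover, $Lw\le Lv$ by \eqref{eq:Lv}, because $(x+\Delta)^p-\Delta^p\le x^p$. Hence, for every spread $s$,
\[
Lw+\La(s)Dw\;\le\;Lv+\La(s)v_x\;\le\;Lv+\La(s)Dv .
\]
Integrating along any strategy and applying \eqref{eq:dynkin} to the two outer terms, we obtain
\[
w(x,T)\;\le\;\E\int_0^\theta e^{-rt}\bigl[Lv+\La(s_t)v_x\bigr](X_t,T-t)\,dt\;\le\;v(x,T).
\]
By \eqref{eq:hjb}, the middle term is at least $J^\Delta(x,T;s)$, with equality for $s=s^{(0)}$. This proves \eqref{eq:main}, and \eqref{eq:error} follows because $v$ increases in $x$. Finally, $K$ is bounded on compacts, and $K\le(\la/(\alpha r))^{1/\alpha}$ if $r>0$.
\end{proof}

\begin{rem}
It may help to compare this with the other routes to the theorem. The proof in \cite{BL} truncates the controls, invokes dynamic programming, identifies the half-relaxed limits by a comparison principle, and removes the truncation using semicontinuity of exit times and Dini's theorem. A route through \cite{MtV} first solves and verifies the discrete problem, and then needs the asymptotics of a nonlinear recursion. The method of \cite{GvR} can be adapted to the present model. It uses two separate arguments, a convex relaxation for the upper bound and an estimate of the overshoot of Poisson demand for the lower bound, and it gives an error of order $\sqrt\Delta$ at fixed $x$. None of these steps occurs above, where one chain of inequalities gives both bounds.
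\end{rem}

\begin{rem}\label{rem:used}
The proof of \eqref{eq:main} and \eqref{eq:error} used only the following facts.
\begin{enumerate}
\item[(a)] The function $v$ satisfies the hypotheses of Lemma \ref{lem:dynkin}, and is nondecreasing and concave in $x$.
\item[(b)] Relation \eqref{eq:hjb} holds, and $s^{(0)}$ defines a strategy.
\item[(c)] The function $Lv$ is subadditive in $x$. This is so whenever it is concave in $x$ and vanishes at $x=0$.
\end{enumerate}
\end{rem}

The next result contains the monotone convergence of \cite[Proposition 3.2]{BL}. Its first part is the closed form of \cite{MtV} and \cite[Proposition 2.1]{BL}, rewritten to say that $n$ lots are worth as much as a fluid inventory $y_n$. Let $s^{(\Delta)}$ denote the maximizer of $\La(s)(s-DV^\Delta)$.

\begin{prop}\label{prop:monotone}
Let $y_0=0$, and for $n\ge1$ let $y_n>y_{n-1}$ solve $y_n^p-y_{n-1}^p=\Delta\,p\,y_n^{p-1}$. Then, for $n\ge1$ and $T>0$,
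\[
V^\Delta(n\Delta,T)=v(y_n,T),\qquad s^{(\Delta)}(n\Delta,T)=s^{(0)}(y_n,T),
\]
and the feedback $s^{(\Delta)}$ is optimal. For every integer $m\ge1$ we have $V^{m\Delta}\le V^\Delta$ on the coarser grid. In particular, $V^{\Delta_k}\uparrow v$ along $\Delta_k=\delta2^{-k}$, for any $\delta>0$.
\end{prop}

\begin{proof}
The root $y_n$ exists and is unique, since the left side increases from $0$ to $\infty$ and the right side is positive and decreasing. Put $u(n\Delta,T):=v(y_n,T)$. Then $Lu(n\Delta,T)=Lv(y_n,T)$ and, by the choice of $y_n$, $Du(n\Delta,T)=v_x(y_n,T)$. Thus \eqref{eq:hjb} at $y_n$ reads
\begin{equation}\label{eq:discrete}
s\La(s)\le Lu+\La(s)Du,\quad\text{with equality at $s=s^{(0)}(y_n,T)$.}
\end{equation}
By Lemma \ref{lem:dynkin}, $u=V^\Delta$ and this spread is optimal.

Since $y_n$ increases, $Du$ decreases in $n$. The backward difference quotient of $u$ with step $m\Delta$ is therefore at least $Du$, and may replace it in the inequality \eqref{eq:discrete}. Lemma \ref{lem:dynkin} with lot size $m\Delta$ then gives $V^{m\Delta}\le u$. The last claim follows from Theorem \ref{thm:main}.
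\end{proof}

The convergence of the spreads, \cite[Corollary 3.3]{BL}, now comes with a rate.

\begin{cor}\label{cor:spreads}
For $x=n\Delta$ with $n\ge2$, and $T>0$,
\[
1\le\frac{s^{(\Delta)}(x,T)}{s^{(0)}(x,T)}\le\bigl(1-(\Delta/x)^p\bigr)^{-1/(\alpha-1)} .
\]
Hence $s^{(\Delta)}\to s^{(0)}$ uniformly on compact subsets of $\{x>0\}$.
\end{cor}

\begin{proof}
By Proposition \ref{prop:monotone}, the ratio equals $(x/y_n)^{1/\alpha}=(v/V^\Delta)^{1/(\alpha-1)}$. By \eqref{eq:error}, $1-(\Delta/x)^p\le V^\Delta/v\le1$.
\end{proof}

\begin{rem}
The uniform rate $\Delta^{1-1/\alpha}$ cannot be improved. Indeed $y_1=p\Delta$, so the error at $x=\Delta$ is $(1-p^p)\,v(\Delta,T)$. Note also that if $V^\Delta$ is extended to all $x\ge0$ by rounding $x$ down to the grid, then \eqref{eq:main} shows that \eqref{eq:error} still holds.
\end{rem}

\section{Exponential Order Books}\label{sec:exp}
Now let $\La(s)=\la e^{-\kappa s}$ with $\la,\kappa>0$. We take $r=0$ and $T<\infty$, as in \cite[Proposition 4.1]{BL}; the discounted infinite horizon is covered in the next section. For $x,T>0$ put
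\[
v(x,T):=\frac{z}{\kappa}\log\frac{\la T}{z},\qquad z:=\min\{x,\la T/e\},
\]
and let $v=0$ if $xT=0$.

\begin{prop}
For the exponential book with $r=0$ and $T<\infty$, this function solves \eqref{eq:fluid}, and \eqref{eq:main} and \eqref{eq:error} hold with $s^{(0)}=v_x+1/\kappa$. In particular, for all grid points $x$, all $T\le T_0$ and all $\Delta\le\la T_0/e$,
\[
0\le v(x,T)-V^\Delta(x,T)\le\frac{\Delta}{\kappa}\log\frac{\la T_0}{\Delta}.
\]
\end{prop}

\begin{proof}
We check the conditions of Remark \ref{rem:used}. The function $v$ is continuous, and for $x,T>0$,
\[
v_x=\frac1\kappa\log\frac{\la T}{ez},\qquad Lv=v_T=\frac{z}{\kappa T}.
\]
Here $v_x$ is nonnegative and nonincreasing in $x$. The function $v_T$ is bounded, is concave in $x$, and vanishes at $x=0$. This gives (a) and (c). The maximum of $\La(s)(s-v_x)$ is attained at $s=v_x+1/\kappa$, where $\La(s)=z/T$, so it equals $v_T$. This gives (b). Finally, $v(\Delta,T)\le v(\Delta,T_0)$.
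\end{proof}

\section{Discussion and Extensions}\label{sec:general}
\subsection{General Depth Functions}
On the infinite horizon $Lv=rv$, so condition (c) follows from concavity, and no formula for $v$ is needed. This yields the conclusions of \cite[Theorem 5.1]{BL} under the following explicit hypotheses. The value $\La(0)\in[0,\infty]$ plays no role.

\begin{thm}\label{thm:general}
Let $T=\infty$ and $r>0$. Let $\La:(0,\infty)\to[0,\infty)$ be upper semicontinuous and not identically zero, with $s\La(s)\to0$ as $s\to\infty$. Then \eqref{eq:fluid} has exactly one continuous solution $v$ that is $C^1$ with $v'>0$ on $(0,\infty)$. Both $v$ and $V^\Delta$ are concave, and
\[
0\le v(x)-V^\Delta(x)\le v(\Delta)
\]
at all grid points, so that $V^\Delta\to v$ uniformly.

Suppose also that $\La$ is twice differentiable, with $\La'<0$ and $\La\La''<2(\La')^2$. Then $s^{(0)}$ and $s^{(\Delta)}$ are decreasing, and $s^{(\Delta)}(x)\to s^{(0)}(x)$ as $\Delta\to0$ along grids through $x>0$.
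\end{thm}

\begin{proof}
For $q>0$ let $H(q):=\sup_{s>0}\La(s)(s-q)$. The supremum is attained in $[q,\infty)$. The function $H$ is finite, convex and nonincreasing, and it tends to $0$ at infinity. Hence it is strictly decreasing where it is positive. With $M:=H(0+)/r\in(0,\infty]$, the function $g(a):=H^{-1}(ra)$ is positive, decreasing and convex on $(0,M)$. Put
\[
\Phi(a):=\int_0^a\frac{db}{g(b)},\qquad 0\le a<M .
\]
Then $\Phi$ is convex and strictly increasing, and $\Phi(M-)=\infty$. The last claim is clear if $M=\infty$. If $M<\infty$, then $g(M-)=0$, and convexity gives $g(a)\le C(M-a)$ near $M$.

For a function with $v(0)=0$ and $v'>0$, the equation $rv=H(v')$ is equivalent to $v'=g(v)$, that is, to $v=\Phi^{-1}$. This $v$ is increasing and concave. Let $s^{(0)}(x)$ be a maximizer for $H(v'(x))$. All the conditions of Remark \ref{rem:used} hold, and the error bound follows.

Next let $y_0=0$, and define $y_n>y_{n-1}$ by $v(y_n)-v(y_{n-1})=\Delta\,v'(y_n)$. The left side minus the right side is continuous and strictly increasing in $y_n$, negative near $y_{n-1}$, and nonnegative at $y_{n-1}+\Delta$. So there is a unique root. The function $u(n\Delta):=v(y_n)$ satisfies \eqref{eq:discrete}, and Lemma \ref{lem:dynkin} gives $V^\Delta=u$. Thus $DV^\Delta(n\Delta)=v'(y_n)$ decreases, and $V^\Delta$ is concave. For fixed $x=n\Delta$ we also get $y_n=\Phi(V^\Delta(x))\to x$ as $\Delta\to0$.

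Under the additional assumptions we use the first-order condition, as in \cite{BL}. A maximizer for $H(q)$ satisfies $\psi(s):=s+\La(s)/\La'(s)=q$, and $\psi'=2-\La\La''/(\La')^2>0$. Hence $s^{(0)}=\psi^{-1}\circ v'$ is continuous and decreasing. The remaining claims follow from $s^{(\Delta)}(n\Delta)=s^{(0)}(y_n)$.
\end{proof}

For the exponential book, $g(a)=-\kappa^{-1}\log(e\kappa ra/\la)$, and $\Phi(v(x))=x$ is the logarithmic-integral formula of \cite[Proposition 4.2]{BL}.

\subsection{Scope of the Argument}
The statement of \cite[Theorem 5.1]{BL} lists no decay condition on $\La$. The one in Theorem \ref{thm:general} is necessary for a classical solution of \eqref{eq:fluid} to attain its boundary value continuously, because the equation forces $rv(x)\ge\limsup_{s\to\infty}s\La(s)$ for every $x>0$. We make no claim for a general depth function on a finite horizon, a case that is not treated in \cite{BL} either. There, condition (c) of Remark \ref{rem:used} is an additional requirement on the order book.

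\end{document}
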